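\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Worst-case Kolmogorov widths of tensor neural networks\\ for strongly monotone multi-scale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor neural networks (TNNs) are efficient when the solution is close to a function of small rank, and it has been suggested that this property survives nonlinearity. We study this question for periodic, strongly monotone, Lipschitz equations in divergence form whose data depend on each coordinate through a fixed number of bounded univariate functions. These functions need only be measurable, so they may contain any number of scales. For fixed structure constants, we first prove that energy error $\eps$ is attained with rank $\exp((d/\eps)^{O(1)})$, independently of the scales. We then show that exponential growth cannot be avoided. For every $d\ge2$ and every nonlinear Lipschitz law vanishing at the origin, there is a small perturbation of the Laplacian, with coefficients of rank at most two, that requires rank $\exp(\eps^{-c})$ for some bounded source fields of rank at most two. The worst-case Kolmogorov $r$-width therefore lies between two negative powers of $\log r$. Finally, we prove that a network with a deep nonlinear read-out approximates the gradient of the solution with $(d/\eps)^{O(\log(1/\eps))}$ evaluations of the flux, again independently of the scales. The results concern approximation, not training. Both upper bounds rest on a Meyers-type estimate for mutual information.
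\end{abstract}

\section{Introduction}

Tensor neural networks (TNNs) \cite{wang,vemuri} process each coordinate by a separate sub-network and combine the outputs multilinearly, in the canonical (CP) or the tensor-train (TT) format \cite{oseledets}. Huang, Qiu and You \cite{hqy} applied them to high-dimensional multi-scale problems by adapting the frequencies of each sub-network to the solution. Such an adaptation improves the univariate factors, but it cannot compensate for insufficient rank. In Section 2.1 of \cite{hqy}, the required rank is described by a Kolmogorov $r$-width. It is suggested there, without proof, that good low-rank behavior tends to persist for nonlinear equations with a Lipschitz or compact solution operator. Two questions follow. Does the rank stay bounded when the data contain more and more scales? If it does, how does it depend on the accuracy?

For linear equations, several mechanisms for low rank are known. Exponential sums handle operators of Laplace type \cite{ddgs}. Counting ranks along an iteration gives algebraic singular value decay for well-conditioned operators of finite Kronecker rank \cite{ku}; see also \cite{gmsu} for nearest-neighbor systems and \cite{bc} for parametric problems. Linear multi-scale diffusion has been treated in the different, quantized tensor format \cite{kors}. These arguments use linearity. Bounds based on smoothness \cite{gh} do not, but they involve higher Sobolev norms, which diverge as the finest scale tends to zero. Similarly, the network approximations obtained by unrolling an iteration in \cite{cll,marwah} depend on Barron norms of the data. We are not aware of an earlier scale-independent rank bound for quasilinear equations with measurable separable data.

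This work answers both questions, up to the values of the exponents, for equations $\dv A(x,\nabla u)=0$ on the $d$-dimensional torus. We assume that $A$ is strongly monotone and Lipschitz in the gradient, that $A(\cdot,0)$ is bounded, and that $A$ depends on each coordinate in a Lipschitz way through $m$ bounded measurable functions. Errors are measured in the energy norm, in which the fine scales remain visible. For fixed $m$ and fixed structure constants, we prove the following.
\begin{itemize}
\item CP rank $\exp((d/\eps)^{O(1)})$ suffices for error $\eps$, whatever the scales of the data (Theorem~\ref{thm:upper}).
\item For \emph{every} nonlinear $1$-Lipschitz map $\Phi$ with $\Phi(0)=0$, there is an operator $\dv(a\nabla u+b\,\Phi(\nabla u))$ that requires rank $\exp(\eps^{-c})$ for some bounded source fields of rank at most two. Here $a$ has rank two and is close to $1$, while $b$ is small and univariate (Theorem~\ref{thm:lower}). This holds already for $d=2$, and it includes analytic $\Phi$.
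\item The obstruction comes from the multilinear read-out. A deep read-out that evaluates $A$ at $(d/\eps)^{O(\log(1/\eps))}$ fixed shifts of $x$ approximates $\nabla u$ to accuracy $\eps$, whatever the scales (Theorem~\ref{thm:deep}). For fixed $\eps$, this number is polynomial in $d$.
\end{itemize}

Ranks are difficult to follow through a nonlinearity, so we follow the mutual information between one coordinate and an approximation of the solution instead. A pointwise nonlinearity does not increase it. Our main new step is that the Helmholtz projection, applied with relative error $\eta$, increases it by a factor of at most $C\eta^{-8}$, however many scales are present.

The proofs combine this step with several known ideas. The use of Gaussian observations at small entropy cost comes from \cite{eldan,em}. The iteration follows the contraction proof of Meyers' estimate \cite{meyers,groger}, with a multilevel allocation of errors as in \cite{giles,mlp}. The lower bound uses the transference between singular integrals and martingales \cite{bourgain,gms}, a laminate in the spirit of \cite{faraco}, and the generalized discrepancy method (see \cite{sherstov}). The deep read-out uses an entropy increment argument (compare \cite{tao}) and Maurey's sampling argument \cite{pisier}.

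Section~\ref{sec:setting} introduces the width and the class of equations. Section~\ref{sec:upper} proves the scale-independent rank bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:deep} constructs the network with nonlinear read-out. Section~\ref{sec:conclusion} summarizes the results and their limitations.

\section{Tensor Neural Networks and their Kolmogorov Width}\label{sec:setting}

Throughout, $\T=\R/\Z$ and $d\ge2$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or of a random vector, and logarithms are natural. Except in Section~\ref{sec:lower}, the constants $c,C>0$ are absolute and may change from line to line.

\subsection{Low-rank Representation}

Let $\mathfrak M_r$ be the set of functions $\sum_{\alpha=1}^r v_{1,\alpha}(x_1)\cdots v_{d,\alpha}(x_d)$ with $v_{i,\alpha}\in H^1(\T)$. No restriction is placed on the size of the sub-networks that represent the factors. As in \cite{hqy}, the $r$-width of a set of solutions $\mathfrak M\subset H^1(\T^d)$ is
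\[
d_r(\mathfrak M)=\sup_{u\in\mathfrak M}\ \inf_{v\in\mathfrak M_r}\|\nabla(u-v)\|.
\]
The \emph{rank in $x_i$} of a function is the least number of terms needed to write it as a sum of products of a function of $x_i$ and a function of the other variables. It is at most $r$ for CP rank $r$, and at most $r^2$ for TT rank $r$. Conversely, a function in $H^1(\T^d)$ that has rank at most $R$ in every variable belongs to $\mathfrak M_{R^d}$. The TT rank never exceeds the CP rank. Our results therefore apply to both formats.

\subsection{Nonlinear Multi-scale Problems}

We consider the weak solution $u\in H^1(\T^d)$, with mean zero, of
\begin{equation}\label{eq:pde}
\dv A(x,\nabla u)=0 .
\end{equation}
The source is included in the Borel function $A:\T^d\times\R^d\to\R^d$. We assume the following for some $\kappa\ge2$ and $m\ge1$.
\begin{itemize}
\item[(A1)] For all $x,z,z'$, we have $|A(x,0)|\le\kappa$ and
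\[
(A(x,z)-A(x,z'))\cdot(z-z')\ge|z-z'|^2,\qquad |A(x,z)-A(x,z')|\le\kappa|z-z'| .
\]
\item[(A2)] There are Borel maps $\alpha_i:\T\to[-1,1]^m$ such that, if $x$ and $x'$ differ only in the $i$th coordinate,
\[
|A(x,z)-A(x',z)|\le\kappa\,|\alpha_i(x_i)-\alpha_i(x_i')|_1\,(1+|z|).
\]
\end{itemize}
For example, (A2) holds for $A(x,z)=\sum_{l=1}^m a_l(x)\Phi_l(z)$ if $|\Phi_l(z)|\le\kappa(1+|z|)$ and each $a_l$ is a product of univariate functions bounded by one. Constant maps $\Phi_l$ give sources of the form $\dv F$. Neither smoothness nor separation of scales is assumed.

Let $\cP$ be the orthogonal projection of $L^2(\T^d;\R^d)$ onto gradients. Its symbol is $\cP(k)=kk^{T}/|k|^2$, with $\cP(0)=0$. Put
\[
B(x,z)=z-\kappa^{-2}A(x,z),\qquad q=(1-\kappa^{-2})^{1/2},\qquad h=B(\cdot,\nabla u).
\]
By (A1), the map $B(x,\cdot)$ is $q$-Lipschitz and $|B(x,0)|\le1$. Note that $1-q\ge1/(2\kappa^2)$. The following lemma is standard \cite{meyers,groger}; we include the proof to show that its constants do not depend on $d$.

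\begin{lemma}\label{lem:meyers}
Under (A1), equation \eqref{eq:pde} has a unique solution. It satisfies $\nabla u=\cP h$, $\|\nabla u\|\le\kappa$ and $\|h\|\le2\kappa$. Moreover, there is $s\in(2,4]$ with $\frac12-\frac1s\ge c\kappa^{-2}$ such that $\|\nabla u\|_{L^s}+\|h\|_{L^s}\le C\kappa^2$.
\end{lemma}

\begin{proof}
A field $g$ is the gradient of a solution exactly when $g=\cP B(\cdot,g)$, and this map is a contraction on $L^2$. Testing \eqref{eq:pde} with $u$ gives $\|\nabla u\|\le\kappa$, and hence $\|h\|\le2\kappa$.

The vector Riesz transform $\mathcal R=\nabla(-\Delta)^{-1/2}$ on $\T^d$ is bounded on $L^4$ and on $L^{4/3}$ with constants independent of $d$ \cite{arcozzi}. Thus $\cP=\mathcal R\mathcal R^*$ has norm at most $C$ on $L^4$. By interpolation, its norm on $L^s$ is at most $1+(1-q)/2$ when $\frac12-\frac1s=c\kappa^{-2}$. The map $g\mapsto\cP B(\cdot,g)$ is then a contraction on $L^s$ with constant $(1+q)/2$, which gives the last bound.
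\end{proof}

From now on, $p$ denotes an exponent of the form $C\kappa^2\log\kappa$, where $C$ may increase from one statement to the next.

\section{Scale-independent Rank Bounds}\label{sec:upper}

Subsection~\ref{sub:info} introduces a measure of the information that a field carries about one coordinate. Subsection~\ref{sub:proj} shows that $\cP$ increases it by a bounded factor, and Subsection~\ref{sub:iter} deduces a bound for the solution. Subsection~\ref{sub:rank} converts this bound into a bound on the rank.

\subsection{Information Carried by One Coordinate}\label{sub:info}

Fix one coordinate, say $x_1$. We regard vector fields as maps from $\T$ to $\cH=L^2(\T^{d-1};\mathbb C^d)$, and we treat $\cH$ as a real Hilbert space. Let $X$ be uniformly distributed on $\T$. We write $I(\cdot\,;\cdot)$ for mutual information, and use the chain rule and the data processing inequality freely \cite{ct}.

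\begin{definition}
A map $f\in L^2(\T;\cH)$ is \emph{$(I,\delta)$-describable} if there is an $\cH$-valued random vector $W$, jointly distributed with $X$, such that $I(X;W)\le I$ and $\|f(X)-W\|\le\delta$.
\end{definition}

If $W_1,\dots,W_n$ are conditionally independent given $X$, then $I(X;W_1,\dots,W_n)\le\sum_l I(X;W_l)$. We shall use three rules.
\begin{itemize}
\item[(D1)] If each $f_l$ is $(I_l,\delta_l)$-describable, then $\sum f_l$ is $(\sum I_l,\sum\delta_l)$-describable.
\item[(D2)] Adding a constant vector or applying a linear contraction of $\cH$ preserves describability. In particular, real fields have real descriptions.
\item[(D3)] If $f(X)=\E[V\mid X]$, then $f$ is $(nI(X;V),\|V\|/\sqrt n)$-describable for every $n\ge1$.
\end{itemize}
Rule (D3) follows by averaging $n$ conditionally independent copies of $V$.

We also need the identity of Guo, Shamai and Verd\'u \cite{gsv}, applied to conditional laws. Let $Y$ be a square-integrable random vector of finite dimension, let $S$ be a random variable, and let $\mathfrak n$ be a standard Gaussian vector independent of $(Y,S)$. Then $e(t)=\|Y-\E[Y\mid S,\sqrt t\,Y+\mathfrak n]\|^2$ is continuous on $[0,\infty)$, tends to zero at infinity, and satisfies
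\begin{equation}\label{eq:immse}
I(Y;\sqrt t\,Y+\mathfrak n\mid S)=\frac12\int_0^t e(t')\,dt' .
\end{equation}

The point of the next lemma is that its bound does not depend on the number $J$ of stages.

\begin{lemma}\label{lem:causal}
Let $V_1,\dots,V_J$ be square-integrable vectors of finite dimension that are functions of a random variable $V$. Let $\cF_1\subset\dots\subset\cF_J$ be $\sigma$-algebras, and put $Y_j=\E[V_j\mid\cF_j]$ and $Y=(Y_1,\dots,Y_J)$. For every $\eta\in(0,1]$, there is a random vector $Z$, generated from $Y$ and independent noise, such that
\[
I(Y;Z)\le\eta^{-2}I(V;Y),\qquad \|Y_j-\E[Y_j\mid Z]\|\le\eta\|V_j\|\quad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
We take $Z_j=\sqrt{t_j}\,Y_j+\mathfrak n_j$ with independent Gaussian noises, and choose $t_1,t_2,\dots$ in turn. Suppose that $Z_{<j}$ has been defined. For $t\ge0$, put
\[
S_t=(Z_{<j},\sqrt t\,Y_j+\mathfrak n_j),\qquad D_t=Y_j-\E[Y_j\mid S_t],
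\]
and let $e(t)=\|D_t\|^2$ and $\tilde e(t)=\|Y_j-\E[Y_j\mid S_t,V]\|^2$. Since the $\sigma$-algebras increase, $D_t$ is measurable with respect to $\cF_j$ and the noises. Hence
\[
e(t)=\E\langle D_t,Y_j\rangle=\E\langle D_t,V_j\rangle=\E\big\langle \E[D_t\mid S_t,V],V_j\big\rangle\le(e(t)-\tilde e(t))^{1/2}\,\|V_j\| .
\]
Let $t_j$ be the first $t$ at which $e(t)\le\eta^2\|V_j\|^2$. This gives the error bound, because conditioning on all of $Z$ can only reduce the error.

For $t<t_j$, the last display yields $e(t)-\tilde e(t)\ge\eta^2e(t)$. By the chain rule and \eqref{eq:immse},
\begin{align*}
I(V;Z_j\mid Z_{<j})&=I(Y_j;Z_j\mid Z_{<j})-I(Y_j;Z_j\mid Z_{<j},V)\\
&=\frac12\int_0^{t_j}(e-\tilde e)\,dt\ \ge\ \eta^2 I(Y_j;Z_j\mid Z_{<j})=\eta^2I(Y;Z_j\mid Z_{<j}).
\end{align*}
Summing over $j$ gives $\eta^2I(Y;Z)\le I(V;Z)\le I(V;Y)$.
\end{proof}

\subsection{Action of the Helmholtz Projection}\label{sub:proj}

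\begin{lemma}\label{lem:proj}
Let $V$ be a square-integrable $\cH$-valued random vector, and let $f(X)=\E[V\mid X]$. For every $\eta\in(0,1]$, the field $\cP f$ is $(6\eta^{-8}I(X;V),\,13\eta\|V\|)$-describable.
\end{lemma}

\begin{proof}
Write $I=I(X;V)$ and $k=(k_1,k')$. Let $f_{k'}(x_1)$ and $V_{k'}$ be the Fourier coefficients in the last $d-1$ variables; they take values in $\mathbb C^d$.

\emph{Step 1: reduction to averages.} For $k'\ne0$, put $\nu=(0,k')/|k'|$. A direct computation gives
\[
\cP(k)=e_1e_1^T+\sum_\pm\frac{|k'|}{|k'|\mp\ii k_1}\,S_\pm(k'),\qquad S_\pm(k')=\tfrac12(\nu\mp\ii e_1)(\nu\mp\ii e_1)^T,
\]
and the matrices $S_\pm(k')$ have norm one. Since $\cP(k_1,0)=e_1e_1^T$ for $k_1\ne0$, we obtain
\begin{equation}\label{eq:split}
\cP f=e_1e_1^Tf+S_+T_+f+S_-T_-f+\text{const}.
\end{equation}
Here $(T_\pm f)_0=0$, and $(T_\pm f)_{k'}(x)=\E f_{k'}(x\pm\tau)$ with $\tau$ exponentially distributed with mean $1/(2\pi|k'|)$. By (D3), $f$ is $(2\eta^{-2}I,\eta\|V\|)$-describable. By (D1), (D2) and symmetry, it remains to show that $T_+f$ is $(2\eta^{-8}I,6\eta\|V\|)$-describable.

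\emph{Step 2: the averages are conditional expectations.} Choose nonzero $k'_1,\dots,k'_J$ such that the other components of $T_+f$ have total norm at most $\eta\|V\|$. Order them so that the lengths $\ell_j=1/(2\pi|k_j'|)$ are nonincreasing. We construct $\tau=(\tau_1,\dots,\tau_J)$ independently of $(X,V)$. Let $\tau_J$ be exponential with mean $\ell_J$. Let the increments $\tau_j-\tau_{j+1}$ be independent of each other and of $\tau_J$, equal to zero with probability $\ell_{j+1}/\ell_j$, and exponential with mean $\ell_j$ otherwise. Multiplying characteristic functions shows that $\tau_j$ is exponential with mean $\ell_j$.

Put $\cF_j=\sigma(X-\tau_1,\dots,X-\tau_j)$. The point $X-\tau_j$ is uniform and independent of $\tau$, and the increments with index below $j$ are independent of $\tau_j$. Therefore $\tau_j$ is independent of $\cF_j$, and
\[
Y_j:=\E[V_{k_j'}\mid\cF_j]=(T_+f)_{k'_j}(X-\tau_j).
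\]
Since $I(V;Y)\le I(V;X,\tau)=I$, Lemma~\ref{lem:causal} with parameter $\eta^2$ provides $Z$ such that
\[
I(Y;Z)\le\eta^{-4}I,\qquad\|Y-\E[Y\mid Z]\|\le\eta^2\|V\|.
\]

\emph{Step 3: removal of the shifts.} Let $w_j=\mathbf 1\{\tau_j\le\eta\ell_j\}/(1-e^{-\eta})$, so that $\E w_j=1$ and $0\le w_j\le2/\eta$. Let $V'\in\cH$ have the coefficients $w_j\E[Y_j\mid Z]$ at $k_j'$, and no others. Then $\|V'\|\le2\|V\|/\eta$, and
\[
I(X;V')\le I(X;Z,\tau)=I(X;Z\mid\tau)\le I(X,\tau;Z)=I(Y;Z)\le\eta^{-4}I .
\]
The function $\E[w_jY_j\mid X]$ is the convolution of $(T_+f)_{k_j'}$ with a probability measure on $[0,\eta\ell_j]$. This convolution changes the multiplier of $T_+$ by at most
\[
\frac{|k_j'|}{\big||k_j'|-\ii k_1\big|}\cdot2\pi|k_1|\,\eta\ell_j\le\eta .
\]
Adding the errors of truncation, convolution and coding gives
\[
\|T_+f(X)-\E[V'\mid X]\|\le(\eta+\eta+2\eta)\|V\|.
\]
Finally, apply (D3) to $V'$ with $n=\lceil\eta^{-4}\rceil$. This adds an error of at most $2\eta\|V\|$ and costs at most $2\eta^{-8}I$, as required.
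\end{proof}

\subsection{A Meyers-type Estimate for Information}\label{sub:iter}

\begin{lemma}\label{lem:boot}
Assume (A1) and (A2), and let $\eps\in(0,1)$. In each coordinate, both $\nabla u$ and $h$ are $(m\log(2m)(\kappa/\eps)^p,\eps)$-describable.
\end{lemma}

\begin{proof}
Put $\rho=(1+q)/2$ and $\sigma=1-\rho=\rho-q$, so that $\rho\ge1/2$ and $\sigma\ge1/(4\kappa^2)$. Let $\delta_n=2\kappa\rho^n$. We construct inductively $W_n$ with $\|h(X)-W_n\|\le\delta_n$ and $I(X;W_n)\le I_n$, starting from $W_0=0$ and $I_0=0$.

Take $W_0,\dots,W_n$ conditionally independent given $X$, and put $V_l=W_l-W_{l-1}$. Then $\|V_l\|\le4\delta_l$, $I(X;V_l)\le I_l+I_{l-1}$, and
\[
\Big\|h(X)-\sum_{l=1}^n\E[V_l\mid X]\Big\|\le\delta_n .
\]
Apply Lemma~\ref{lem:proj} to $V_l$ with $\eta_l=\sigma^2\rho^{2(n-l)}/104$. The resulting errors sum to at most
\[
\sum_{l\le n}52\eta_l\delta_l=\frac{\sigma^2\delta_n}2\sum_{l\le n}\rho^{n-l}\le\frac{\sigma\delta_n}{2}.
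\]
By (D1), the field $\nabla u=\cP h$ has a real description $W$ with error at most $(1+\sigma/2)\delta_n$ and with $I(X;W)\le6\sum_l\eta_l^{-8}(I_l+I_{l-1})$.

Next, partition $\T$ into at most $\lceil2m/\theta\rceil^m$ sets, on each of which $\alpha_1$ varies by at most $\theta=\sigma\delta_n/4$ in the norm $|\cdot|_1$. Fix a point in each set, and let $X^\flat$ be the point in the set that contains $X$. Define $W_{n+1}(y)=B((X^\flat,y),W(y))$ for $y\in\T^{d-1}$. By (A2) and the Lipschitz bound on $B$,
\[
\|h(X)-W_{n+1}\|\le\kappa^{-1}\theta(1+\kappa)+q(1+\sigma/2)\delta_n\le(q+\sigma)\delta_n=\delta_{n+1}.
\]
Since $W_{n+1}$ is a function of $(W,X^\flat)$, we may take
\[
I_{n+1}=C\kappa^{32}\sum_{l\le n}2^{16(n-l)}I_l+C\kappa(n+1)\,m\log(2m).
\]
Induction gives $I_n\le m\log(2m)\,\kappa^{C'n}$ for a sufficiently large absolute constant $C'$. Both $h$ and $\nabla u$ are $(I_{n+1},2\delta_n)$-describable, and $2\delta_n\le\eps$ for $n=\lceil4\kappa^2\log(4\kappa/\eps)\rceil$. This proves the lemma.
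\end{proof}

\subsection{From Information to Rank}\label{sub:rank}

We first replace a description by a function with finitely many values, using the usual random coding argument.

\begin{lemma}\label{lem:code}
Let $f\in L^s(\T;\cH)$, with $s>2$, be $(I,\delta)$-describable, and let $\theta\in(0,1)$. There is a measurable $f'$ with at most $\exp(3(I+1)/\theta)$ values such that
\[
\|f-f'\|\le2\delta+(5\theta)^{1/2-1/s}\|f\|_{L^s}.
\]
\end{lemma}

\begin{proof}
Let $W$ be a description, and let $\lambda$ be the density of the law of $(X,W)$ with respect to the product of its marginals. Then $\E(\log\lambda)_+\le I+1$. With $L=(I+1)/\theta$, we thus have $\Pr(\lambda>e^L\mid X=x)\le1/4$ outside a set of $x$ of measure at most $4\theta$.

For such an $x$, put $e(x)^2=\E[|f(x)-W|^2\mid X=x]$. With conditional probability at least $1/2$, both $|f(x)-W|\le2e(x)$ and $\lambda\le e^L$ hold. The ball of radius $2e(x)$ about $f(x)$ therefore has probability at least $e^{-L}/2$ under the marginal law of $W$. A list of $\lceil2e^L\log(1/\theta)\rceil$ independent samples from this law misses the ball with probability at most $\theta$.

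Hence some fixed list meets the ball for all $x$ outside a set of measure at most $5\theta$. Add $0$ to the list, and let $f'(x)$ be its member nearest to $f(x)$. The list has at most $e^{3L}$ members, and H\"older's inequality bounds the error on the exceptional set.
\end{proof}

A low-rank approximation of $\nabla u$ need not be a gradient. The next lemma recovers a potential without introducing a dependence on the scales.

\begin{lemma}\label{lem:potential}
Let $U_i\subset L^2(\T;\R)$ have dimension at most $N$, and let the components of $G$ belong to $U_1\otimes\dots\otimes U_d$. For $u\in H^1(\T^d)$ and $\theta\in(0,1]$, there is $v\in H^1(\T^d)$, of rank at most $8dN^2/\theta$ in every variable, with
\[
\|\nabla(u-v)\|\le2\sqrt d\,\|\nabla u-G\|+d\sqrt\theta\,\|G\| .
\]
\end{lemma}

\begin{proof}
Give an integer $n\ge0$ the weight $\sum_i\sum_\phi\sum_{|k|=n}|\hat\phi(k)|^2$, where $\phi$ runs through an orthonormal basis of $U_i$. The total weight is at most $dN$. A greedy construction partitions the nonnegative integers into at most $2dN/\theta+2$ intervals, one of which is $\{0\}$, such that each interval is a single point or has weight at most $\theta$. Let $\Pi_D^i$ be the projection onto the frequencies with $|k_i|\in D$. If $D$ is not a single point, then $\Pi^i_D$ has norm at most $\sqrt\theta$ on $U_i$.

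The intervals divide $\Z^d$ into blocks $\{k:|k_i|\in D_i\text{ for all }i\}$. Call a block bad if $D_i=D_j$ for some $i\ne j$ and this interval is not a single point. The squared norm of $G$ on the bad blocks is at most
\[
\sum_{i<j}\ \sum_{|D|>1}\|\Pi_D^i\Pi_D^jG\|^2\le d^2\theta\|G\|^2 .
\]
Set $\hat v=0$ on the bad blocks and at $k=0$. On any other block, choose $i$ for which $D_i$ is highest. Then $|k_i|=\max_j|k_j|>0$ throughout the block, and we set $\hat v(k)=\hat G_i(k)/(2\pi\ii k_i)$. On these blocks,
\[
2\pi|k|\,|\hat u(k)-\hat v(k)|\le\sqrt d\,|2\pi\ii k_i\hat u(k)-\hat G_i(k)|.
\]
The error bound follows from the last two displays. The function $v$ is real because the blocks are symmetric. Its factors in $x_i$ are spanned by the functions $\Pi^i_D\phi$, $\phi\in U_i$, and, for $D\neq\{0\}$, their mean-zero antiderivatives. This space has dimension at most $2N(2dN/\theta+2)\le8dN^2/\theta$.
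\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), let $\eps\in(0,1)$, and let $p=C\kappa^2\log\kappa$ with a sufficiently large absolute constant $C$.
\begin{itemize}
\item[(i)] Let $f$ be $\nabla u$ or $h$. For each $i$, there is a partition of $\T$ into $N$ measurable sets, with $\log N\le m\log(2m)(\kappa/\eps)^p$, such that $\|f-E_if\|\le\eps$. Here $E_i$ averages in $x_i$ over the sets of the partition.
\item[(ii)] There is $v\in\mathfrak M_r$ with $\|\nabla(u-v)\|\le\eps$ and
\[
\log r\le m\log(2m)\,(d\kappa/\eps)^p .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:boot} with accuracy $\eps/4$, and then Lemma~\ref{lem:code} with $\theta=(\eps/\kappa)^{C\kappa^2}$. By Lemma~\ref{lem:meyers}, the resulting $f'$ satisfies $\|f-f'\|\le\eps$. Its level sets form the partition in (i), because $\|f-E_if\|\le\|f-f'\|$.

For (ii), use (i) with accuracy $\eps/(4d)$, and put $G=E_1\cdots E_d\nabla u$. The $E_i$ are commuting orthogonal projections, so $\|\nabla u-G\|\le\eps/(4\sqrt d)$ and $\|G\|\le\kappa$. Lemma~\ref{lem:potential} with $\theta=(\eps/(2d\kappa))^2$ gives $v$ with error at most $\eps$ and CP rank at most $(8dN^2/\theta)^d$. Enlarging $C$ completes the proof.
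\end{proof}

\section{Lower Bounds for Nonlinear Laws}\label{sec:lower}

We now show that exponential growth occurs for every nonlinear law. The construction has three stages, on successively finer scales. A source of rank one generates a weak field that couples $n$ scales in $x_1$ with $n$ scales in $x_2$. A linear laminate amplifies this field on a set of measure $n^{-O(1)}$. The nonlinearity then turns the amplified field into a function whose rank is exponential in $n$. In this section, constants may depend on $d$, on the law $\Phi$ and on the contrast $\delta$, but not on $n$.

\subsection{Laminates}

A \emph{digit} $\omega_l$, $1\le l\le L$, takes values in $\{0,\dots,Q_l-1\}$ and is attached to a coordinate $i(l)$. Given integers $n,R\ge2$, we realize the digits on the torus by
\[
K_0=n,\qquad K_l=RQ_lK_{l-1},\qquad\omega_l(x)=\lfloor K_lx_{i(l)}\rfloor\bmod Q_l .
\]
Let $\chi$ be the indicator function of the cube $[1/n,2/n)^d$. Under Lebesgue measure, the digits are uniform, mutually independent and independent of $\chi$. The $l$th \emph{increment} of a function $g$ of the digits is $\E[g\mid\omega_1,\dots,\omega_l]-\E[g\mid\omega_1,\dots,\omega_{l-1}]$.

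An $\R^d$-valued function of the digits with mean zero is called a \emph{discrete gradient} if its $l$th increment is parallel to $e_{i(l)}$ for every $l$. It is called a \emph{discrete flux} if its $l$th increment is orthogonal to $e_{i(l)}$ for every $l$.

\begin{lemma}\label{lem:lam}
If $g$ is a discrete gradient and $J$ is a discrete flux, then
\[
\|\chi g-\cP(\chi g)\|\le CLR^{-1/4}\|g\|_\infty,\qquad\|\cP(\chi J)\|\le CLR^{-1/4}\|J\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $f$ be $\chi$ times an $l$th increment, and put $i=i(l)$ and $\ell=1/K_{l-1}$. It suffices to prove that $\|\cP f-e_ie_i^Tf\|\le CR^{-1/4}\|f\|$.

The antiderivative of $f$ in $x_i$ vanishes at the multiples of $\ell/R$, so its norm is at most $(\ell/R)\|f\|$. Hence the frequencies with $|k_i|\le R^{3/4}/\ell$ contribute at most $4\pi^2R^{-1/2}\|f\|^2$ to $\|f\|^2$.

For $j\ne i$, the function $f$ is constant in $x_j$ on intervals of length $\ell$. Thus $\|f(\cdot+te_j)-f\|^2\le4(t/\ell)\|f\|^2$ for $0\le t\le\ell$. Averaging over $0\le t\le\ell R^{-1/2}$ shows that the frequencies with $|k_j|\ge R^{1/2}/\ell$ contribute at most $4R^{-1/2}\|f\|^2$.

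At all remaining frequencies, $|\cP(k)-e_ie_i^T|\le\sqrt d\,R^{-1/4}$ in operator norm.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $0<\delta\le1/10$ and $k\ge1$. There are $2k+2$ digits with at most three values each, attached alternately to $x_1$ and $x_2$, signs $s_1,s_2$ with $s_i$ depending only on the $x_i$-digits, and a function $w$ of the digits with the following properties, where $a=1+\delta s_1s_2$.
\begin{itemize}
\item[(i)] $0<w\le2^{k+1}$ and $\E w=1$.
\item[(ii)] The increments of $w$ vanish at the $x_2$-digits, and those of $aw$ vanish at the $x_1$-digits.
\item[(iii)] $w\ge\frac12(1+\delta/9)^k$ when all digits are zero.
\end{itemize}
\end{lemma}

\begin{proof}
Give each of the two coordinates $k$ binary digits followed by one ternary digit. Put $s_i=(-1)^{T_i}$, where $T_i$ is the number of leading zeros among the $x_i$-digits. By backward induction, the conditional mean of $s_i$, given that its first $l\le k$ digits are zero, is $(-1)^l/3$.

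Let $\E_l$ denote con\-di\-tion\-ing on the first $l$ digits. Define $c_{2k+2}=a$ and
\[
c_{l-1}=\big(\E_{l-1}c_l^{-1}\big)^{-1}\ \text{ at an $x_1$-digit},\qquad c_{l-1}=\E_{l-1}c_l\ \text{ at an $x_2$-digit}.
\]
Put $w_0=1$. Let $w_l=w_{l-1}c_{l-1}/c_l$ at an $x_1$-digit, and $w_l=w_{l-1}$ at an $x_2$-digit. Both $w_l$ and $c_lw_l$ are martingales, and all $c_l$ lie in $[1-\delta,1+\delta]$. Therefore $w=w_{2k+2}$ satisfies (i) and (ii).

Comparison of harmonic and arithmetic means gives $(\E_la^{-1})^{-1}\le c_l\le\E_la$. Since $a^{-1}=(2-a)/(1-\delta^2)$, it follows that
\[
(1-\delta^2)\,\E_la\le c_l\le\E_la .
\]
When all digits are zero, the conditional mean of $a$ is $1+\delta/9$ just before each binary $x_1$-digit, and $1-\delta/9$ just after it. Each such digit multiplies $w_l$ by at least
\[
(1-\delta^2)\frac{1+\delta/9}{1-\delta/9}\ge1+\frac\delta9 .
\]
The ternary $x_1$-digit multiplies it by at least $1/2$. This proves (iii).
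\end{proof}

\subsection{Exponential Growth of the Rank}

For independent uniform signs $\xi_i$ and $\zeta_i$, $1\le i\le n$, put
\begin{equation}\label{eq:S}
S(\xi,\zeta)=\sum_{i=1}^n\xi_i(1+\zeta_1+\dots+\zeta_i),\qquad\text{so that }|S|\le2n^2 .
\end{equation}

\begin{lemma}\label{lem:disc}
For real $\theta$, the integral operator with kernel $e^{\ii\theta S(\xi,\zeta)}$, taken with respect to the uniform probability measures, has norm at most $(1-\frac12\sin^22\theta)^{n/4}$.
\end{lemma}

\begin{proof}
Let $\zeta'$ be an independent copy of $\zeta$, and let $D_i=\sum_{j\le i}(\zeta_j-\zeta_j')$. The sum of the fourth powers of the singular values is
\[
\E_{\zeta,\zeta'}\big|\E_\xi e^{\ii\theta(S(\xi,\zeta)-S(\xi,\zeta'))}\big|^2=\E\prod_{i=1}^n\cos^2(\theta D_i).
\]
Given $D_0,\dots,D_{i-1}$, the $i$th factor has mean $\frac12+\frac12\cos(2\theta D_{i-1})\cos^2 2\theta\le1-\frac12\sin^22\theta$.
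\end{proof}

Let $\mathfrak F(F_0)$ be the set of vector fields in which each component is a sum of two products of univariate Borel functions, with each product bounded by $F_0$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\delta\le1/10$. Let $\Phi:\R^d\to\R^d$ be $1$-Lipschitz and not linear, with $\Phi(0)=0$. After a relabeling of the coordinates, there are Borel functions $s_1,s_2:\T\to\{\pm1\}$, a Borel function $b$ of one coordinate with $|b|\le\delta$, and constants $F_0,c,C>0$ with the following property. For every $r\ge2$, there is $F\in\mathfrak F(F_0)$ such that the periodic solution of
\begin{equation}\label{eq:hard}
\dv\big(a\nabla u+b\,\Phi(\nabla u)\big)=\dv F,\qquad a=1+\delta s_1(x_1)s_2(x_2),
\end{equation}
satisfies
\[
\|\nabla u-G\|\ge c(\log r)^{-C}
\]
for every $G\in L^2(\T^d;\R^d)$ whose components have CP or TT rank at most $r$. If $\Phi$ is nonlinear on a coordinate axis, then $F$ can be taken to have just one nonzero component, which is a single product bounded by one.
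\end{theorem}

\begin{proof}
\emph{Step 1: detecting the nonlinearity.} If $\Phi$ were affine on every line parallel to a coordinate axis, it would be a Lipschitz polynomial, and hence linear. After relabeling, there are therefore an index $\mu$ and a point $z^0$ with $z^0_1=0$ such that $\varphi(t)=\Phi_\mu(z^0+te_1)$ is not affine. Under the last assumption of the theorem, we take $z^0=0$.

Being Lipschitz and not affine, $\varphi$ is not a polynomial. Its distributional Fourier transform is thus not supported at the origin. We can consequently find $\vartheta\in C_c^\infty(\R\setminus\{0\})$ such that the Schwartz function $\psi(t)=\int\vartheta(\omega)e^{\ii\omega t}\,d\omega$ satisfies $\int\varphi\psi\ne0$. Since Riemann sums converge to this integral, we can fix $\gamma\in(0,1]$ with
\begin{equation}\label{eq:gamma}
\gamma|\omega|\le\pi/4\ \text{ on }\operatorname{supp}\vartheta,\qquad\sum_{j\in\Z}(\varphi\psi)(\gamma j)\ne0 .
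\end{equation}

\emph{Step 2: the digits.} Let $n$ be a large power of two. We use the following digits in the order listed, identifying their values with the sets indicated.
\begin{enumerate}
\item A digit $U\in\{-4n^2,\dots,4n^2\}$, followed by signs $\zeta_1,\xi_1,\dots,\zeta_n,\xi_n$. Here $U$ and the $\xi_i$ are attached to $x_1$, and the $\zeta_i$ to $x_2$.
\item The digits of Lemma~\ref{lem:amp}, with the least $k$ such that $\frac12(1+\delta/9)^k\ge20n^3$. Thus $k=O(\log n)$. Let $\Lambda\ge20n^3$ be the value of $w$ when these digits are all zero, and let $c_0=\E[aw]$.
\item Signs $\sigma_2,\dots,\sigma_d$, with $\sigma_i$ attached to $x_i$.
\item A sign $\sigma$ attached to $x_\mu$.
\end{enumerate}
Put
\[
f=\Big(U+\sum_i\xi_i\Big)\Big(1+\sum_i\zeta_i\Big),\qquad M=U+S(\xi,\zeta).
\]
The increments of $f$ at the $x_1$-digits sum to $M$. Hence $M$ has increments only at $x_1$-digits, and $f-M$ has increments only at $x_2$-digits. Both have mean zero.

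\emph{Step 3: an approximate solution.} Define
\[
g=\frac\gamma\Lambda Mw\,e_1+\sum_{i\ge2}z_i^0\sigma_ie_i,\qquad
\tilde F=\frac{\gamma c_0}\Lambda f\,e_1+a\sum_{i\ge2}z_i^0\sigma_ie_i .
\]
By Lemma~\ref{lem:amp}, $g$ is a discrete gradient, and
\[
J=ag-\tilde F=\frac\gamma\Lambda\big(M(aw-c_0)+c_0(M-f)\big)e_1
\]
is a discrete flux. Both are bounded by $n^{C}$. With $b=\beta\sigma$, where $0<\beta\le\delta$ will be chosen below, put
\[
g'=g-\frac ba\Phi_\mu(g)e_\mu,\qquad J'=J+b\big(\Phi(g)-\Phi_\mu(g)e_\mu\big).
\]
The added terms are increments at the last digit, so $g'$ is a discrete gradient and $J'$ is a discrete flux. Moreover,
\begin{equation}\label{eq:res}
|ag'+b\Phi(g')-\tilde F-J'|=\beta|\Phi(g')-\Phi(g)|\le2\beta^2|g| .
\end{equation}

Take $F=\chi\tilde F$. Since $|f|\le10n^3$ and $c_0\le2$, its first component is a single product bounded by one. Thus $F\in\mathfrak F(F_0)$ with $F_0=\max(1,|z^0|)$.

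We use the above definitions of $s_1$, $s_2$ and $b$ only on the interval $[1/n,2/n)$. These intervals are disjoint as $n$ runs through the large powers of two, so one choice of coefficients serves all $n$. Elsewhere we put $s_1=s_2=1$ and $b=0$.

The map $A(x,z)=az+b\Phi(z)-F$ is strongly monotone with constant $1/2$ and Lipschitz with constant $3/2$. Since $\cP(\chi g')$ is a gradient and $\cP A(\cdot,\nabla u)=0$, monotonicity gives
\[
\|\cP(\chi g')-\nabla u\|\le2\|\cP A(\cdot,\cP(\chi g'))\|\le2\|\cP A(\cdot,\chi g')\|+3\|\chi g'-\cP(\chi g')\| .
\]
Outside the cube, $A(x,\chi g')=0$ because $\Phi(0)=0$. Lemma~\ref{lem:lam} and \eqref{eq:res} now yield
\begin{equation}\label{eq:close}
\|\nabla u-\chi g'\|\le n^{C_1}(\beta^2+R^{-1/4}),
\end{equation}
with $C_1$ independent of $\beta$ and $R$.

\emph{Step 4: a test function.} Let $\mathcal E$ be the event that all digits of Lemma~\ref{lem:amp} are zero and $\sigma_2=\dots=\sigma_d=1$. Its probability is at least $n^{-C}$. On $\mathcal E$, the coefficient $a$ has a constant value $a_*$, and $g=z^0+\gamma Me_1$. Define the bounded function
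\[
\Psi=\chi\,\mathbf 1_{\mathcal E}\,\sigma\,\psi(\gamma M).
\]
Since $g$ does not depend on $\sigma$,
\[
\int\chi g_\mu'\Psi=-\frac{\beta}{a_*}\,n^{-d}\Pr(\mathcal E)\,\E[(\varphi\psi)(\gamma M)].
\]
Averaging first over $U$ and using $|S|\le2n^2$, we find that $(8n^2+1)\E[(\varphi\psi)(\gamma M)]$ tends to the nonzero sum in \eqref{eq:gamma}. The integral therefore has modulus at least $\beta n^{-C_2}$ for large $n$, with $C_2$ independent of $\beta$ and $R$. Choose $\beta=n^{-C_3}$ and $R=n^{8C_3}$ with an integer $C_3>C_1+C_2$. By \eqref{eq:close}, for large $n$,
\begin{equation}\label{eq:corr}
\Big|\int\partial_\mu u\,\Psi\Big|\ge\tfrac12n^{-C_2-C_3}.
\end{equation}

\emph{Step 5: low-rank functions miss the test function.} Regard $\Psi$ as an integral kernel between $x_1$ and the other variables. Each of $\chi$, $\mathbf 1_{\mathcal E}$, $\sigma$ and $e^{\ii\omega\gamma U}$ is the product of a function of $x_1$ and a function of the other variables, both bounded by one. Multiplication by such a factor does not increase the operator norm. By Lemma~\ref{lem:disc} and \eqref{eq:gamma},
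\[
\|\Psi\|_{\rm op}\le\int|\vartheta(\omega)|\,\big(1-\tfrac12\sin^22\gamma\omega\big)^{n/4}d\omega\le Ce^{-c_1n}.
\]
We may assume that $\|\nabla u-G\|\le1$, so that $\|G\|\le C$. The component $G_\mu$ has rank at most $r^2$ in $x_1$, and hence trace norm at most $Cr$. Thus $|\int G_\mu\Psi|\le Cre^{-c_1n}$. If $r\le e^{c_1n/2}$ and $n$ is large, comparison with \eqref{eq:corr} gives $\|\nabla u-G\|\ge n^{-C}$. It remains to choose $n$ of order $\log r$.
\end{proof}

\begin{corollary}\label{cor:width}
Under the assumptions of Theorem~\ref{thm:lower}, let $\mathfrak M$ be the set of solutions of \eqref{eq:hard} with $F\in\mathfrak F(F_0)$. There are $c,C>0$ such that
\[
c\,(\log r)^{-C}\le d_r(\mathfrak M)\le C\,(\log r)^{-c}\qquad(r\ge2).
\]
\end{corollary}

\begin{proof}
For the lower bound, take $G=\nabla v$ in Theorem~\ref{thm:lower}. For the upper bound, note that $2(az+b\Phi(z)-F)$ satisfies (A1) and (A2) with $\kappa$ and $m$ independent of $F$, and apply Theorem~\ref{thm:upper}.
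\end{proof}

\begin{remark}
The solution operator of \eqref{eq:hard} is Lipschitz from $H^{-1}$ to $H^1$. The solutions used in the proof tend to zero in $H^1$, so they form a relatively compact set. Neither property, therefore, implies algebraic decay of the width in the energy norm.
\end{remark}

\begin{remark}
Finitely many scales already produce the effect. For a single $n$, set $s_1=s_2=1$ and $b=0$ outside $[1/n,2/n)$. All data are then piecewise constant on a grid of mesh $1/K$, where $\log K$ is of order $n\log n$. Accuracy $(\log K)^{-C}$ requires rank $K^{c/\log\log K}$.
\end{remark}

\begin{remark}
Under (A1) and (A2) alone, exponential dependence on $d$ is also necessary. Attach a sign digit $\sigma_i$ to each $x_i$, let $j=\lfloor(d-1)/2\rfloor$, and let $H(\sigma_1,\dots,\sigma_j;\sigma_{j+1},\dots,\sigma_{2j})$ be a Hadamard matrix. For $A(x,z)=z-H\sigma_de_d$, the proof of Lemma~\ref{lem:lam} shows that $\|\partial_du-H\sigma_d\|\to0$ as $R\to\infty$. Since $H$ has $2^j$ equal singular values, error $1/2$ requires rank at least $2^{j-1}$ when $R$ is large.
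\end{remark}

\section{Frequency-adaptive Networks with Nonlinear Read-out}\label{sec:deep}

A direct discretization of the singular integral $\cP$ has a size that grows with the number of scales. Theorem~\ref{thm:upper}(i) allows us to avoid this growth. We show that the number of frequency bands needed to resolve the interaction between coordinates is polynomial in $\log N$, whereas Lemma~\ref{lem:potential} used a number polynomial in $N$.

\subsection{Adaptive Frequency Bands}

Let $P_t=e^{t\Delta}$ be the heat semigroup, and let $P_\infty$ be the mean. For a partition of $\T$ into $N$ sets, let $\varpi(x)\in\R^N$ be the vector of its indicator functions. Then $\varpi_t=P_t\varpi$ is a probability vector at every point. We denote by $\mathcal S(t)$ the integral over $\T$ of its Shannon entropy. By continuity and concavity of the entropy, $\mathcal S$ is continuous and nondecreasing on $[0,\infty]$, with values in $[0,\log N]$.

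\begin{lemma}\label{lem:pinsker}
For $0\le t<t'\le\infty$, we have $\int_\T|\varpi_t-\varpi_{t'}|_1^2\le2(\mathcal S(t')-\mathcal S(t))$.
\end{lemma}

\begin{proof}
We may assume that $t'<\infty$. Put $\tau=(t'-t)/2$. Let $X$ be uniform, and let $X'$ be obtained by running the heat diffusion from $X$ for time $\tau$. Then $\E[\varpi_t(X')\mid X]=\varpi_{t+\tau}(X)$ and $\E[\varpi_{t+\tau}(X)\mid X']=\varpi_{t'}(X')$. By the inequalities of Jensen and Pinsker, the integral is at most
\[
\E|\varpi_t(X')-\varpi_{t+\tau}(X)|_1^2\le2\,\E\,\mathrm{KL}\big(\varpi_t(X')\,\big\|\,\varpi_{t+\tau}(X)\big)=2(\mathcal S(t+\tau)-\mathcal S(t)).
\]
Monotonicity of $\mathcal S$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:bands}
Let $H:\T^d\to\R^d$ depend on each $x_i$ only through a partition of $\T$ into at most $N$ sets. For integers $n\ge2$ and $L\ge2d$, there is a Fourier multiplier $\cQ$ with symmetric symbol $0\le\cQ(k)\le\mathrm{Id}$, given by convolution with a real matrix-valued measure of total variation at most $Cd^2n^2\log L$, such that
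\[
\|(\cQ-\cP)H\|\le C\|H\|_\infty\Big(\frac dL+\frac{Ld\log N}{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bands.} Let $\mathcal S_i$ and $\varpi^i$ be associated with the $i$th partition. Choose $0=t_0<t_1<\dots<t_n=\infty$ such that $\sum_i\mathcal S_i$ increases by at most $(d\log N)/n$ on each interval. Let $\Delta_l^i$ be the operator $P_{t_l}-P_{t_{l+1}}$ acting in $x_i$. Its symbol is
\[
\Delta_l(k_i)=e^{-t_l\lambda_i}-e^{-t_{l+1}\lambda_i},\qquad\lambda_i=4\pi^2k_i^2,
\]
with the convention $\infty\cdot0=0$. For $i\ne j$, expanding $H$ in the indicator functions of the two partitions gives
\[
|\Delta_l^i\Delta_l^jH(x)|\le\|H\|_\infty\,|\Delta_l^i\varpi^i(x_i)|_1\,|\Delta_l^j\varpi^j(x_j)|_1 .
\]
By Lemma~\ref{lem:pinsker},
\begin{equation}\label{eq:collide}
\sum_l\sum_{i\ne j}\|\Delta_l^i\Delta_l^jH\|^2\le4\|H\|_\infty^2\,(d\log N)^2/n .
\end{equation}

\emph{Step 2: the multiplier.} Put $\lambda=\sum_i\lambda_i$ and $\Omega=\bigcup_{0<l<n}[t_l/L^2,t_lL^2]$. Define
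\[
\omega(k)=\int_\Omega\lambda e^{-t\lambda}\,dt,\qquad D_i(k)=\sum_{l=0}^{n-1}\Delta_l(k_i)\prod_{j\ne i}e^{-t_{l+1}\lambda_j},
\]
and
\[
\cQ(k)=\omega(k)\cP(k)+(1-\omega(k))\operatorname{diag}(D_1(k),\dots,D_d(k)).
\]
For independent exponential clocks with rates $\lambda_j$, the number $D_i(k)$ is the probability that clock $i$ rings in a strictly earlier interval $[t_l,t_{l+1})$ than all the others. Thus $D_i\ge0$ and $\sum_iD_i\le1$. Since $0\le\omega\le1$, we have $0\le\cQ(k)\le\mathrm{Id}$, and in particular $|\cQ(k)-\cP(k)|\le1$.

The symbols $\omega\cP$ and $\omega$ belong to the operators $-\int_\Omega\nabla^2P_t\,dt$ and $-\int_\Omega\Delta P_t\,dt$. The Hessian and the Laplacian of the heat kernel have $L^1$ norm at most $d/t$, and $\int_\Omega dt/t\le4n\log L$. Each $D_i$ is the symbol of a measure of total variation at most $2n$. These bounds give the stated total variation.

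\emph{Step 3: the error.} Both symbols vanish at $k=0$, so let $k\ne0$. If $1/\lambda\in[t_l/L,t_lL]$ for some $0<l<n$, then $\Omega\supset[1/(L\lambda),L/\lambda]$, and
\[
|\cQ(k)-\cP(k)|\le1-\omega(k)\le2/L .
\]
Otherwise, $Lt_l<1/\lambda<t_{l+1}/L$ for some $l$. Choose $i$ with $\lambda_i\ge\lambda/d$. Then $t_{l+1}\lambda_i\ge L/d$, and $t_l\lambda_j\le1/L$ for all $j$. There are two cases.

If $t_{l+1}\lambda_j<1/L$ for all $j\ne i$, then $|\cP(k)-e_ie_i^T|\le\sqrt d/L$ and $D_i(k)\ge1-3d/L$. Hence $|\cQ(k)-\cP(k)|\le4d/L$.

If $t_{l+1}\lambda_j\ge1/L$ for some $j\ne i$, then $t_{l+1}-t_l\ge t_{l+1}/2$ gives $\Delta_l(k_i)\Delta_l(k_j)\ge c/L$. By \eqref{eq:collide}, the squared norm of $H$ on all such frequencies is at most $CL^2\|H\|_\infty^2(d\log N)^2/n$. This proves the error bound.
\end{proof}

\subsection{Approximation by a Deep Read-out}

\begin{theorem}\label{thm:deep}
Assume (A1) and (A2), let $\eps\in(0,1)$, and let $p=C\kappa^2\log\kappa$ with a sufficiently large absolute constant $C$. Put $T=\lceil2\kappa^2\log(2\kappa/\eps)\rceil$. There are an integer $M\le(dm\kappa/\eps)^p$, shifts $y_{t,j}\in\T^d$ and matrices $W_{t,j}\in\R^{d\times d}$, all independent of $x$, such that the network
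\begin{equation}\label{eq:net}
G_0=0,\qquad G_{t+1}(x)=\sum_{j=1}^MW_{t,j}\,B\big(x-y_{t,j},\,G_t(x-y_{t,j})\big)
\end{equation}
satisfies $\|G_T-\nabla u\|\le\eps$. One value of $G_T$ requires at most $TM^T$ evaluations of $A$.
\end{theorem}

\begin{proof}
Put $\eps_1=\eps/(16\kappa^2)$. Theorem~\ref{thm:upper}(i), applied to $h$ with accuracy $\eps_1/\sqrt d$, gives partitions with $\log N\le(dm\kappa/\eps)^p$ such that $\tilde H=E_1\cdots E_dh$ is within $\eps_1$ of $h$. By Lemma~\ref{lem:meyers}, $\|\tilde H\|_{L^s}\le C\kappa^2$. We set $\tilde H$ to zero where its length exceeds $(\kappa/\eps)^{C\kappa^2}$, at a further cost of at most $\eps_1$. The resulting field $H$ depends on $x$ through the same partitions.

Apply Lemma~\ref{lem:bands}, choosing first $L$ and then $n$ so that $\|(\cQ-\cP)H\|\le\eps_1$. After enlarging $p$, the total variation $\Gamma$ of the kernel of $\cQ$ is at most $(dm\kappa/\eps)^p$, and
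\[
\|\cQ h-\nabla u\|=\|(\cQ-\cP)h\|\le3\eps_1 .
\]
We can write $\cQ f=\E[W(y)f(\cdot-y)]$ with a random shift $y$ and matrices satisfying $|W(y)|\le\Gamma$. For any given $f$, an average of $M$ independent samples has mean square error at most $\Gamma^2\|f\|^2/M$. Some choice of samples therefore has error at most $\Gamma\|f\|/\sqrt M$.

Take $M=\lceil(3\kappa\Gamma/\eps_1)^2\rceil$, and make such a choice for $f=B(\cdot,G_t)$ at each step. If $\|G_t-\nabla u\|\le\kappa$, then $\|f\|\le3\kappa$, and
\[
\|G_{t+1}-\nabla u\|\le\eps_1+\|\cQ(f-h)\|+3\eps_1\le q\|G_t-\nabla u\|+(1-q)\eps/2 .
\]
By induction, $\|G_t-\nabla u\|\le\kappa$ for all $t$, and $\|G_T-\nabla u\|\le q^T\kappa+\eps/2\le\eps$.
\end{proof}

\begin{remark}
When $A(x,z)=\sum_la_l(x)\Phi_l(z)$ with separable $a_l$, the network \eqref{eq:net} sees each coordinate only through shifted copies of the univariate factors of the data. It combines them by products, linear maps and the laws $\Phi_l$. Its output approximates $\nabla u$ but need not be a gradient. Theorem~\ref{thm:lower} allows TNNs the same freedom. For equation \eqref{eq:hard}, we thus obtain a separation: a multilinear read-out needs rank $\exp(\eps^{-c})$ in the worst case, while a deep read-out needs only $\exp(O(\log^2(1/\eps)))$ evaluations of the flux.
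\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied the Kolmogorov $r$-width, in the energy norm, of periodic strongly monotone equations satisfying (A1) and (A2). In each dimension, the width tends to zero at a rate that does not depend on the number or the size of the scales in the data. In the worst case, this rate lies between two negative powers of $\log r$, and every nonlinear Lipschitz law gives rise to such a case. The persistence of low rank suggested in \cite{hqy} thus holds qualitatively for this class, but in general without an algebraic rate. Replacing the multilinear read-out by a deep one gives an approximation of the gradient whose size is quasi-polynomial and independent of the scales.

These results have limitations. The exponents in the upper and lower bounds do not match, and the lower bound uses specially constructed coefficients. Theorem~\ref{thm:deep} proves that suitable shifts and weights exist, but it does not give a method for finding them. It remains open whether the deep read-out can have polynomial size, and whether the CP rank is bounded independently of $d$ for isotropic laws with data of bounded CP rank.

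\end{document}
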